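# Minimax Regret for Weighted Online Learning with a Reservoir

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that keeps only $N$ examples of a weighted stream should still perform well on the weighted risk of the whole stream. The weighted regret bound of Yao et al. controls only the loss on the stored examples. We bound the regret on the weighted risk itself, for arbitrary positive weights and convex Lipschitz losses in any dimension. We also prove lower bounds for all first-order learners. For every weight sequence, the two bounds agree up to constant factors in the regret and in $N$. For the weights $q^t$ used in tracking they agree at the same $N$: over $m$ rounds, the minimax regret has order $q^{-N}\sqrt{m(1+H/N)}$, where $H=q/(q-1)$. For deterministic learners the order is $q^{-N}\sqrt{mH}$, and this is attained even when the learner generates its own training labels.

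## 1 Introduction

An adaptive tracker has to favour recent frames while remaining accurate on older ones. Yao et al. [1] expressed this by giving the examples weights $\lambda_1,\lambda_2,\dots$ and training on a weighted reservoir of $N$ of them. Their main theorem compares the loss incurred on the reservoir with the weighted risk of a fixed predictor.

Two questions remain. First, small loss on the reservoir does not imply small weighted risk. The stored examples are replayed many times and can be overfitted, and the learner is never charged for the discarded ones. Second, without a lower bound one cannot tell how large the reservoir needs to be.

**Contribution** 1) We prove a bound of the same form as that of [1], with the learner's true weighted risk on the left and one explicit additional term (Theorem 1). 2) We show that, for every weight sequence, no first-order learner with a quarter of the reservoir improves on the resulting rate by more than a constant factor (Theorem 2). 3) We give a deterministic algorithm whose guarantee holds on self-labelled streams. It is optimal among deterministic learners, up to a constant factor, for every nondecreasing weight sequence and every $N$ (Theorem 3). 4) We determine both minimax rates for uniform and for geometric weights, with no loss in $N$ (Corollary 1). For geometric weights they decay exponentially in $N$, whereas the bound of [1] decays as $N^{-1/2}$.

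### 1.1 Related work

Kar et al. [2] pointed out, in pairwise learning, that a reservoir gives a biased estimate of the risk of a predictor trained on it. They controlled the bias by uniform convergence, at a cumulative cost of order $m/\sqrt N$ up to logarithms. The slow-movement argument from online learning with memory [3, 4], applied to geometric weights, gives order $\sqrt{mH}$ and makes no use of a reservoir. Our rate for geometric weights improves on both. Abrar et al. [5] study temporally weighted objectives for smooth, strongly convex losses, using gradients of the weighted objective. Chen et al. [6] prove bit-memory lower bounds for continual PAC learning. We know of no earlier minimax bounds for the regret considered here.

Several of our tools are established. The sampler is Chao's [7], in the VarOpt form of Cohen et al. [8]. Single-example proximal steps appear in [9, 10]. Controlling overfitting by coupling two runs is the stability method of [11, 12], which Sherman et al. [13] combined with replay on randomly ordered streams. The deterministic algorithm uses relaxed proximal steps [14] and stored gradients [15]. The lower bound adapts the idea of the index problem from one-way communication [16].

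**The weighted regret bound of Yao et al.** Theorem 1 of [1] bounds the average loss on the replayed examples by the average weighted risk of any $\mathbf u$ plus
$$\frac{\Omega(\mathbf u)}{CmN}+\frac C2. \tag{1}$$
The link between reservoir and stream in that paper (its Proposition 1) treats the plain average over the reservoir of [17] as unbiased for the weighted risk. This needs inclusion probabilities $N\lambda_j/\sum_i\lambda_i$, which can exceed one. For instance, they do so when $\lambda_t=1.8^t$ and $N\ge3$. We therefore use a sampler with adjusted weights and do not rely on that proposition.

## 2 Weighted Online Learning

The stream consists of examples $\mathbf z_1,\dots,\mathbf z_m$ with known weights $\lambda_j>0$. Each loss $\ell_j(\mathbf w)=\ell(\mathbf w,\mathbf z_j)$ is convex and $G$-Lipschitz on a separable Hilbert space. We write $\Omega(\mathbf w)=\|\mathbf w\|^2/2$, $[x]_+=\max(x,0)$ and $[s]=\{1,\dots,s\}$.

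A learner with reservoir size $N\ge1$ starts with $R_0=\emptyset$. In round $t$ it has access to the *pool* $P_t=R_{t-1}\cup\{t\}$. For any $j\in P_t$ it may ask an oracle for the value and a subgradient of $\ell_j$ at any point. For the structured hinge loss, this oracle is loss-augmented inference. The learner outputs $\mathbf w_t$ and retains a set $R_t\subseteq P_t$ with $|R_t|\le N$.

The oracle is the learner's only access to the examples, but it may remember every answer, and hence every support vector. Its computation is unrestricted. We require only that the total number of oracle calls has some finite bound that does not depend on the stream.

### 2.1 Weighted Risk

Let $Z_t=\sum_{j\le t}\lambda_j$. The weighted risk and the regret are
$$F_t(\mathbf w)=\frac1{Z_t}\sum_{j\le t}\lambda_j\ell_j(\mathbf w),\qquad \operatorname{Reg}(\mathbf u)=\sum_{t=1}^m\big(F_t(\mathbf w_t)-F_t(\mathbf u)\big).$$
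The comparator term is the one used in [1]. The minimax regret is
$$V_N=\inf_{\text{learners}}\ \sup_{\text{streams},\ \|\mathbf u\|\le D}\mathbb E\operatorname{Reg}(\mathbf u),$$
where the space is infinite-dimensional and the stream, including its oracle, is fixed in advance. Restricting the infimum to deterministic learners defines $V_N^{\rm det}$.

All our bounds are expressed through two objects. The first is the *tail weight* $T^k_t$, the sum of $\lambda_1,\dots,\lambda_t$ after the $k$ largest have been removed. It is zero for $t\le k$, and
$$0\le T^k_t-T^k_{t-1}\le\lambda_t,\qquad T^{k+1}_t\le T^k_{t-1}. \tag{2}$$
The second is a norm on sequences $e=(e_t)_{t\le m}$. Put $a_t=1/Z_t$, $A_t=\sum_{r=t}^ma_r$, $A_{m+1}=0$ and $\omega_t=A_t^2-A_{t+1}^2$, and define
$$\Phi(e)^2=\sum_{t=1}^m\omega_te_t^2=\sum_{s,t=1}^m\frac{e_{\min(s,t)}^2}{Z_sZ_t}. \tag{3}$$

### 2.2 Reservoir and Optimisation

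Let $\operatorname{prox}_f(\mathbf v)=\operatorname{argmin}_{\mathbf w}\{f(\mathbf w)+\frac12\|\mathbf w-\mathbf v\|^2\}$. Algorithm 1 makes $n$ single-example updates per round. The choice $n=N$ gives the same number of updates as in [1].

---

**Algorithm 1** Proximal replay from a VarOpt reservoir

**Require:** reservoir size $N$, number of replays $n$, step size $C>0$.

Set $\mathbf v=\mathbf 0$. In round $t$:

1. Give the new example the adjusted weight $\mu_t=\lambda_t$.
2. For $i=1,\dots,n$: set $\mathbf v_{ti}=\mathbf v$, draw $j\in P_t$ with probability proportional to $\mu_j$, and set $\mathbf v\leftarrow\operatorname{prox}_{C\ell_j}(\mathbf v)$.
3. Output $\mathbf w_t=\frac1n\sum_i\mathbf v_{ti}$.
4. If $t\le N$, keep the whole pool. Otherwise find the $\tau_t>0$ for which the numbers $p_j=[1-\mu_j/\tau_t]_+$, $j\in P_t$, sum to one. Discard one example $J_t$ drawn from $p$, and set $\mu_j\leftarrow\max(\mu_j,\tau_t)$ for the others.

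---

Let $\nu_t=\tau_t^2(1-\sum_jp_j^2)$, with $\nu_t=\tau_t=0$ for $t\le N$. The sampling variance accumulated before round $t$ is $\sigma_t^2=\sum_{s<t}\nu_s$.

**Proposition 1 (Reservoir Variance).** *The numbers $\tau_t$ and $\nu_t$ depend only on the weights. In step 2 we have $\sum_{j\in P_t}\mu_j=Z_t$, and $\mathbb E\sum_{j\in P_t}\mu_j\ell_j(\mathbf u)=Z_tF_t(\mathbf u)$ for every fixed $\mathbf u$. For every integer $0\le k<N$,*
$$\sigma_t^2\le\frac{2(T^k_t)^2}{N-k}.$$

These facts follow from the standard properties of VarOpt [8]. All proofs, including one of this proposition, are in the supplementary material below.

### 2.3 Regret Bounds

Unbiasedness does not extend from a fixed $\mathbf u$ to the iterates, which depend on the reservoir. The main step of the analysis bounds the effect of each eviction on all later iterates.

**Theorem 1 (Weighted Risk Bound).** *For all weights, all $N$, $n$ and $C$, and every $\mathbf u$, Algorithm 1 satisfies*
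$$\frac1m\sum_{t=1}^m\mathbb EF_t(\mathbf w_t)\le\frac1m\sum_{t=1}^mF_t(\mathbf u)+\frac{\Omega(\mathbf u)}{Cmn}+\frac{CG^2}2+\frac{CnG^2}m\,\Phi(\sigma)^2.$$
*With $C$ chosen to minimise this bound at $\|\mathbf u\|=D$, every $\|\mathbf u\|\le D$ satisfies*
$$\mathbb E\operatorname{Reg}(\mathbf u)\le GD\sqrt{m/n+2\Phi(\sigma)^2}. \tag{4}$$

For $n=N$ and $G=1$, the first two error terms are exactly (1). The last term pays for passing from the stored examples to the whole stream. Further replay removes the term $m/n$ in (4). The next theorem shows that a term of the other kind is unavoidable.

**Theorem 2 (Minimax Bound).** *For all weights and all $m$ and $N$,*
$$\frac{GD}{80}\,\frac{\Phi(T^{2N})}{\sqrt N}\ \le\ V_N\ \le\ 3GD\,\frac{\Phi(T^{\lfloor N/2\rfloor})}{\sqrt N}.$$
*The lower bound holds already for structured hinge losses with nonnegative label costs, on streams where the comparator has zero loss.*

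Thus, as $n\to\infty$, Algorithm 1 with $4N$ stored examples comes within an absolute constant factor of the best learner with $N$.

## 3 Tracking with Weights

### 3.1 Kernelisation

The tracking loss of [1] has the form $\ell(\mathbf w)=[\Delta-\langle\mathbf w,\boldsymbol\psi\rangle]_+$, where $\boldsymbol\psi=\Psi(\mathbf x,\mathbf y)-\Psi(\mathbf x,\mathbf y')$ is a difference of joint features. For $\boldsymbol\psi\neq\mathbf 0$, its proximal step is the passive-aggressive update [9],
$$\mathbf v\leftarrow\mathbf v+\min\{C,\ \ell(\mathbf v)/\|\boldsymbol\psi\|^2\}\,\boldsymbol\psi .$$
Algorithm 1 therefore needs only kernel evaluations, and Theorem 1 applies with $G=\max\|\boldsymbol\psi\|$. Note that $N$ limits the examples available for replay. It does not limit the length of the kernel expansion.

### 3.2 Self-Labelled Streams

A tracker labels each frame with its own prediction, so its stream can depend on the learner's random choices. Theorem 1 does not cover this case. Algorithm 2 is deterministic, and its guarantee holds on every realised stream.

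The algorithm replaces each discarded loss by a linear function. It reaches $\mathbf w_t$ by a long proximal step from a slowly moving centre $\mathbf c_t$, and the gain from this step absorbs the linearisation error. For hinge losses, each round solves one SVM problem on at most $N+1$ examples.

---

**Algorithm 2** Deterministic update with a linearised tail

**Require:** reservoir size $N$, step size $\eta>0$.

Set $\mathbf c_1=\mathbf d=\mathbf 0$. In round $t$:

1. Let $f_t(\mathbf w)=\sum_{j\in P_t}\lambda_j\ell_j(\mathbf w)+\langle\mathbf d,\mathbf w\rangle$, and output $\mathbf w_t=\operatorname{prox}_{\eta A_tf_t}(\mathbf c_t)$.
2. Set $\mathbf c_{t+1}=\mathbf c_t+(a_t/A_t)(\mathbf w_t-\mathbf c_t)$.
3. If $t\le N$, keep the whole pool. Otherwise take $j\in P_t$ of least weight, obtain $\boldsymbol\gamma_j\in\partial\ell_j(\mathbf c_{t+1})$, set $\mathbf d\leftarrow\mathbf d+\lambda_j\boldsymbol\gamma_j$, and discard $j$.

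---

**Theorem 3 (Deterministic Bound).** *Let $b_t=T^N_{t-1}$. On every stream, and for all $\mathbf u$ simultaneously, Algorithm 2 satisfies*
$$\operatorname{Reg}(\mathbf u)\le\Omega(\mathbf u)/\eta+2\eta G^2\Phi(b)^2. \tag{5}$$
*Moreover,*
$$\frac{GD}{28}\,\Phi(T^{N+1})\le V_N^{\rm det}\le2GD\,\Phi(b). \tag{6}$$

For nondecreasing weights $b=T^{N+1}$, so the two sides of (6) differ by a factor of 56. For general weights $T^{N+1}\le b\le T^N$, so the only further loss is one stored example.

## 4 Effect of the Reservoir Size

We write $\asymp$ for equality up to absolute constant factors.

**Corollary 1 (Tracking Rates).** *Let $\lambda_t=q^t$ with $1<q\le2$, let $H=q/(q-1)$, and let $m\ge8(N+H)$. Then*
$$V_N\asymp GD\,q^{-N}\sqrt{m\Big(1+\frac HN\Big)},\qquad V_N^{\rm det}\asymp GD\,q^{-N}\sqrt{mH}.$$
*If instead $\lambda_t=1$ and $m\ge8N$, then $V_N\asymp GDm/\sqrt N$ and $V_N^{\rm det}\asymp GDm$.*

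**Geometric weights** The number $H$ is the effective length of the window. For $N\le H$ the optimal regret has order $GD\sqrt{mH/N}$, and beyond $H$ it falls exponentially in $N$. Randomisation is worth a factor of order $\sqrt{\min(N,H)}$. For the time factor $q=1.8$ of [1], with one example per round, $H=2.25$. Algorithm 2 is then optimal up to a constant even among randomised learners.

**Uniform weights** The average regret remains of order $GD/\sqrt N$, however long the stream is. Hence the rate $1/\sqrt{mN}$ obtained by tuning (1) cannot hold for the true weighted risk in general, and some additional term in Theorem 1 is necessary.

## 5 Conclusion

We have bounded the regret of reservoir learning on the weighted risk of the whole stream, and shown that the norm $\Phi$ of the tail weights governs what is achievable. Two limitations remain. For randomised learners and general weights, our upper and lower bounds differ by a factor of four in the reservoir size. Also, the lower bounds use structured losses with many labels. They make no claim about streams of single hinges, where one oracle call can reveal an entire example.

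## Supplementary Material

Throughout, $S_t=\sum_{j\le t}\lambda_j\ell_j=Z_tF_t$ and $\lambda(I)=\sum_{j\in I}\lambda_j$.

### A Proof of Proposition 1

Let $t>N$. The function $\tau\mapsto\sum_{j\in P_t}[1-\mu_j/\tau]_+$ is continuous, is strictly increasing once positive, and tends to $N+1$. So $\tau_t$ exists and is unique.

Step 4 adds $\tau_tp_j$ to each $\mu_j$ and then removes an example of weight $\tau_t$. It therefore preserves the total weight, and it decreases the function $\sum_j\mu_j\ell_j$ by
$$\xi_t=\tau_t\Big(\ell_{J_t}-\sum_jp_j\ell_j\Big).$$
Write $\hat S_t=\sum_{j\in P_t}\mu_j\ell_j$ for this function during step 2. Then
$$S_t-\hat S_t=\sum_{N<s<t}\xi_s. \tag{7}$$
Each $\xi_s(\mathbf u)$ has conditional mean zero, which proves unbiasedness. In the same way, the adjusted weight of any one example, set to zero on eviction, is a martingale.

The stored weights are at least $\tau_{t-1}$, and the new example alone contributes less than one to the sum defining $\tau_t$. Hence $\tau_t>\tau_{t-1}$. Let $\mathcal T_t$ index the $N$ largest of $\lambda_1,\dots,\lambda_t$. By induction, the multiset of adjusted weights after round $t$ is
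$$\{\max(\lambda_j,\tau_t):j\in\mathcal T_t\}.$$
Indeed, raising the pool weights gives the multiset $\{\max(\lambda_j,\tau_t):j\in\mathcal T_{t-1}\cup\{t\}\}$, and the eviction removes one copy of its least element, $\tau_t$. It follows that $\tau_t$ and $\nu_t$ are not random.

Conservation of weight now reads $\sum_{j\in\mathcal T_t}[\tau_t-\lambda_j]_+=T^N_t$. Therefore
$$N\tau_t=\sum_{j\in\mathcal T_t}\min(\lambda_j,\tau_t)+T^N_t\le k\tau_t+T^k_t,$$
so $\tau_t\le T^k_t/(N-k)$. Step 4 increases the sum of squared adjusted weights by $\tau_t^2\sum_j(2p_j-p_j^2)-\tau_t^2=\nu_t$. Thus
$$\sigma_t^2\le\sum_{s\le t}\nu_s=\sum_{j\in\mathcal T_t}\max(\lambda_j,\tau_t)^2-\sum_{j\le t}\lambda_j^2\le\sum_{j\in\mathcal T_t}[\tau_t^2-\lambda_j^2]_+\le2\tau_tT^N_t\le\frac{2(T^k_t)^2}{N-k}.$$
For $t\le N$ all claims are immediate. ∎

### B Proof of Theorem 1

**Loss on the reservoir.** If $\mathbf v^+=\operatorname{prox}_{C\ell}(\mathbf v)$, then $(\mathbf v-\mathbf v^+)/C\in\partial\ell(\mathbf v^+)$. It follows that the proximal map is nonexpansive, that $\|\mathbf v^+-\mathbf v\|\le CG$, and that
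$$2C\big(\ell(\mathbf v^+)-\ell(\mathbf u)\big)\le\|\mathbf v-\mathbf u\|^2-\|\mathbf v^+-\mathbf u\|^2-\|\mathbf v^+-\mathbf v\|^2.$$
Adding $2C(\ell(\mathbf v)-\ell(\mathbf v^+))\le2CG\|\mathbf v^+-\mathbf v\|$ gives
$$\ell(\mathbf v)-\ell(\mathbf u)\le\frac{\|\mathbf v-\mathbf u\|^2-\|\mathbf v^+-\mathbf u\|^2}{2C}+\frac{CG^2}2.$$
Given the past, the loss drawn in any step of round $t$ has mean $a_t\hat S_t$. Sum over all $mn$ steps, divide by $n$, and use $\mathbb E\hat S_t(\mathbf u)=S_t(\mathbf u)$:
$$\frac1n\sum_{t,i}a_t\,\mathbb E\hat S_t(\mathbf v_{ti})\le\sum_tF_t(\mathbf u)+\frac{\Omega(\mathbf u)}{Cn}+\frac{CG^2m}2. \tag{8}$$
This is the analogue of the bound of [1] for our sampler. By (7), it remains to bound $\mathbb E\xi_s(\mathbf v_{ti})$ for $N<s<t$.

**Effect of one eviction.** Condition on everything that precedes the draw of $J_s$, and let $p$ be its distribution. For $p_j>0$, let $\mathbf v^j$ be the iterate $\mathbf v_{ti}$ in a continuation with $J_s=j$. Symmetrising in $j$ and $j'$,
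$$\begin{aligned}\mathbb E\xi_s(\mathbf v_{ti})&=\tau_s\sum_{j,j'}p_jp_{j'}\,\mathbb E(\ell_j-\ell_{j'})(\mathbf v^j)\\&=\frac{\tau_s}2\sum_{j\ne j'}p_jp_{j'}\,\mathbb E\big[(\ell_j-\ell_{j'})(\mathbf v^j)-(\ell_j-\ell_{j'})(\mathbf v^{j'})\big]\\&\le G\tau_s\sum_{j\ne j'}p_jp_{j'}\,\mathbb E\|\mathbf v^j-\mathbf v^{j'}\|.\end{aligned} \tag{9}$$
In the last line, each pair of continuations may be coupled in any way.

Just after round $s$, the two continuations have the same iterate. Their reservoirs differ in one slot, which we mark. It holds $j'$ in one run and $j$ in the other. Its weight is $\tau_s$ in both, because $p_j,p_{j'}>0$. Replay and eviction probabilities depend only on the slot weights, so we can let both runs replay and evict the same slots from then on.

Let $M_r$ be the weight of the marked slot during round $r>s$, with $M_r=0$ once its occupant has been evicted. By the martingale property, $\mathbb EM_r=\tau_s$. Each step of round $r$ therefore replays the marked slot with probability $a_r\tau_s$. Such a step increases the distance between the iterates by at most $2CG$. Every other step applies the same nonexpansive map to both. Hence
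$$\mathbb E\|\mathbf v^j-\mathbf v^{j'}\|\le2CG\tau_s\Big(n\sum_{s<r<t}a_r+(i-1)a_t\Big).$$
Insert this in (9), use $\tau_s^2\sum_{j\ne j'}p_jp_{j'}=\nu_s$, and average over $i$:
$$\frac1n\sum_i\mathbb E\xi_s(\mathbf v_{ti})\le2CnG^2\nu_s\Big(\sum_{s<r<t}a_r+\frac{a_t}2\Big).$$
The right side is not random, so the bound also holds without the conditioning.

**Summation.** We have $\sum_{t>s}a_t\big(\sum_{s<r<t}a_r+a_t/2\big)=A_{s+1}^2/2$ and $A_{s+1}^2=\sum_{t>s}\omega_t$. So (7) gives
$$\frac1n\sum_{t,i}a_t\,\mathbb E(S_t-\hat S_t)(\mathbf v_{ti})\le CnG^2\sum_s\nu_sA_{s+1}^2=CnG^2\Phi(\sigma)^2.$$
Add this to (8) and use $F_t(\mathbf w_t)\le\frac1n\sum_iF_t(\mathbf v_{ti})$ to obtain the first claim. The choice $Cn=D/\big(G\sqrt{m/n+2\Phi(\sigma)^2}\big)$ gives (4). ∎

### C Proof of Inequality (5)

Let $\mathbf g_t=(\mathbf c_t-\mathbf w_t)/(\eta A_t)$. Then $\mathbf g_t\in\partial f_t(\mathbf w_t)$ and $\mathbf c_{t+1}=\mathbf c_t-\eta a_t\mathbf g_t$.

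Set $b_0=0$. An example $j$ discarded in round $s-1$ has weight $b_s-b_{s-1}$. Since $\boldsymbol\gamma_j\in\partial\ell_j(\mathbf c_s)$ and $\|\boldsymbol\gamma_j\|\le G$,
$$\ell_j(\mathbf w)-\ell_j(\mathbf u)\le G\|\mathbf w-\mathbf c_s\|+\langle\boldsymbol\gamma_j,\mathbf c_s-\mathbf u\rangle\le\langle\boldsymbol\gamma_j,\mathbf w-\mathbf u\rangle+2G\|\mathbf w-\mathbf c_s\|.$$
Together with $f_t(\mathbf w_t)-f_t(\mathbf u)\le\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle$, this gives
$$S_t(\mathbf w_t)-S_t(\mathbf u)\le\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle+2G\sum_{s\le t}(b_s-b_{s-1})\|\mathbf w_t-\mathbf c_s\|. \tag{10}$$
We multiply (10) by $a_t$ and sum over $t$. For the first term, $\omega_t=2a_tA_t-a_t^2$ gives the identity
$$a_t\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle=\frac{\|\mathbf c_t-\mathbf u\|^2-\|\mathbf c_{t+1}-\mathbf u\|^2}{2\eta}-\frac\eta2\omega_t\|\mathbf g_t\|^2.$$
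For the second, $\|\mathbf w_t-\mathbf c_s\|\le\eta A_t\|\mathbf g_t\|+\eta\sum_{s\le r<t}a_r\|\mathbf g_r\|$. Using $\omega_t=a_t(A_t+A_{t+1})$,
$$\sum_ta_t\sum_{s\le t}(b_s-b_{s-1})\|\mathbf w_t-\mathbf c_s\|\le\eta\sum_ta_t\Big(A_tb_t\|\mathbf g_t\|+\sum_{r<t}a_rb_r\|\mathbf g_r\|\Big)=\eta\sum_t\omega_tb_t\|\mathbf g_t\|.$$
Therefore
$$\operatorname{Reg}(\mathbf u)\le\frac{\Omega(\mathbf u)}\eta+\eta\sum_t\omega_t\Big(2Gb_t\|\mathbf g_t\|-\frac12\|\mathbf g_t\|^2\Big)\le\frac{\Omega(\mathbf u)}\eta+2\eta G^2\Phi(b)^2.\qquad∎$$

### D A General Lower Bound

A *test on $[s]$* is a finite family $\theta=(I_i,\alpha_i)_i$, where the $I_i$ are disjoint subsets of $[s]$, $\alpha_i\ge0$ and $\sum_i\alpha_i^2=1$. Its value against a reservoir $R$ is
$$\operatorname{val}(\theta,R)=\sum_{i:\,I_i\cap R=\emptyset}\alpha_i\lambda(I_i).$$

**Lemma 1.** *Let $0=e_0\le e_1\le\dots\le e_m$ satisfy $e_t-e_{t-1}\le\lambda_t$. Suppose that whenever $e_t>0$, each $R\subseteq[t-1]$ with $|R|\le N$ admits a test on $[t-1]$ of value at least $e_t$. Then $V_N^{\rm det}\ge GD\,\Phi(e)/28$. If the test can be chosen independently of $R$, the same bound holds for $V_N$.*

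*Proof.* Early examples will carry long rows of random signs, and later examples will reveal which position in the rows matters. We may assume $e_m>0$, since zero losses show that the minimax regret is nonnegative. Fix a learner that makes at most $K$ oracle calls.

**Levels.** Consider the integers $h$ for which $E_h=\{t:2^h\le e_t<2^{h+1}\}$ is nonempty. Let $t_h$ be the first round with $e_t\ge2^{h-1}$. Every $t\in E_h$ satisfies $t\ge t_h$ and
$$\sum_{j=t_h}^t\lambda_j\ge e_t-e_{t_h-1}\ge2^{h-1}. \tag{11}$$
For each possible reservoir $R\subseteq[t_h-1]$, fix a test $\theta_h(R)$ on $[t_h-1]$ of value at least $2^{h-1}$. Under the second hypothesis, use the same test for all $R$. Let $\Theta_h$ be the finite set of these tests. Put
$$\beta_h=2^h\sum_{t\in E_h}a_t,\qquad r_h=\frac{D\beta_h}{\sqrt2\,\|\beta\|}.$$
By (3) and $\sum_{d\in\mathbb Z}2^{-|d|}=3$,
$$\Phi(e)^2\le4\sum_{h,h'}2^{-|h-h'|}\beta_h\beta_{h'}\le12\|\beta\|^2. \tag{12}$$

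**The stream.** Let $B$ be a large integer. For each level $h$, test $\theta\in\Theta_h$, group $i$ of $\theta$ and position $\kappa\in[B]$, reserve distinct orthonormal coordinates $x(h,\theta,\kappa)$ and $y(h,\theta,i,\kappa)$ of $\mathbf w$. Draw uniform signs $\varepsilon(h,\theta,i,\kappa)$ and uniform positions $\kappa_h\in[B]$, all independent. Let $\theta_h^*=\theta_h(R_{t_h-1})$.

Each example holds the following affine functions of $\mathbf w$, which we call *pieces*.

- Every example holds the zero function.
- For each $h$, each $\theta\in\Theta_h$ and each group $I_i$ of $\theta$, every $j\in I_i$ holds the $B$ pieces
$$\alpha_i\,x(h,\theta,\kappa)-\varepsilon(h,\theta,i,\kappa)\,y(h,\theta,i,\kappa),\qquad\kappa\in[B].$$
- For each $h$, every $j\ge t_h$ holds the piece $r_h-x(h,\theta_h^*,\kappa_h)$.

Let $\ell_j$ be $G/\sqrt2$ times the maximum of the pieces held by $j$. This is a $G$-Lipschitz structured hinge loss. Its labels are the pieces, its true label is the zero piece, and its label costs are the scaled intercepts. It is determined before round $j$ begins.

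The number $U$ of possible pieces is $O(B)$ when all other parameters are fixed. Order them in advance, and let the oracle answer with the first maximising piece held by the queried example.

Define $\mathbf u$ by $x(h,\theta_h^*,\kappa_h)=r_h$ and $y(h,\theta_h^*,i,\kappa_h)=\alpha_ir_h\,\varepsilon(h,\theta_h^*,i,\kappa_h)$, with all other coordinates zero. Every piece in the stream vanishes at $\mathbf u$, and $\|\mathbf u\|^2=2\sum_hr_h^2=D^2$. So $\operatorname{Reg}(\mathbf u)=\sum_tF_t(\mathbf w_t)$, and each term is nonnegative.

**Loss in one round.** Fix $t\in E_h$. Let $X$ be the coordinate $x(h,\theta_h^*,\kappa_h)$ of $\mathbf w_t$, clipped to $[0,r_h]$. For a group $I_i$ of $\theta\in\Theta_h$, define

- $\chi_{\theta i}$, the indicator that $\theta=\theta_h^*$ and $I_i\cap R_{t_h-1}=\emptyset$;
- $\varepsilon_{\theta i}=\varepsilon(h,\theta,i,\kappa_h)$;
- $\hat\varepsilon_{\theta i}$, the sign of the coordinate $y(h,\theta,i,\kappa_h)$ of $\mathbf w_t$, with the sign of zero taken as $+1$.

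In units of $G/\sqrt2$, every $j\ge t_h$ has loss at least $r_h-X$. If $\theta=\theta_h^*$ and $\hat\varepsilon_{\theta i}\ne\varepsilon_{\theta i}$, every $j\in I_i$ has loss at least $\alpha_iX$. The groups of $\theta_h^*$ are disjoint subsets of $[t_h-1]$, so (11) gives
$$\frac{\sqrt2}GS_t(\mathbf w_t)\ge2^{h-1}(r_h-X)+\frac12\sum_{\theta,i}\alpha_i\lambda(I_i)\,\chi_{\theta i}X(1-\varepsilon_{\theta i}\hat\varepsilon_{\theta i}).$$
Now $\sum_{\theta,i}\alpha_i\lambda(I_i)\chi_{\theta i}=\operatorname{val}(\theta_h^*,R_{t_h-1})\ge2^{h-1}$, and $0\le X\le r_h$. Hence
$$\frac{\sqrt2}GS_t(\mathbf w_t)\ge2^{h-2}r_h-\frac12\sum_{\theta,i}\alpha_i\lambda(I_i)\,\chi_{\theta i}X\hat\varepsilon_{\theta i}\varepsilon_{\theta i}. \tag{13}$$

**Discarded signs cannot be predicted.** Fix $\theta$ and $i$, and let $\boldsymbol\varepsilon=\varepsilon(h,\theta,i,\cdot)\in\{\pm1\}^B$. Condition on all randomness, including the learner's, except $\boldsymbol\varepsilon$ and $\kappa_h$.

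Let $\Pi$ be the list of pieces returned by the oracle before round $t_h$. It is a function of $\boldsymbol\varepsilon$ alone, because $\kappa_h$ is first used in round $t_h$. It takes at most $(U+1)^K$ values. It determines the learner's state at the start of round $t_h$ and all earlier reservoirs. Hence it determines $\chi_{\theta i}$ and every test selected so far.

If $\chi_{\theta i}=1$, no example accessible from round $t_h$ onwards belongs to $I_i$, so none holds a piece involving $\boldsymbol\varepsilon$. The rest of the interaction, including the tests selected later, is then a function of $(\Pi,\kappa_h)$. We can therefore write
$$\chi_{\theta i}X\hat\varepsilon_{\theta i}=r_h\,\phi_\Pi(\kappa_h),$$
where each value $\pi$ of $\Pi$ has a fixed vector $\phi_\pi\in[-1,1]^B$. This vector is zero when $\chi_{\theta i}=0$.

The finite class lemma [18] states that $\mathbb E\max_{\phi\in\mathcal A}\langle\phi,\boldsymbol\varepsilon\rangle\le\max_{\phi\in\mathcal A}\|\phi\|\sqrt{2\ln|\mathcal A|}$ for every finite $\mathcal A\subset\mathbb R^B$. Thus
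$$\mathbb E[\chi_{\theta i}X\hat\varepsilon_{\theta i}\varepsilon_{\theta i}]=\frac{r_h}B\,\mathbb E\langle\phi_\Pi,\boldsymbol\varepsilon\rangle\le r_h\sqrt{\frac{2K\ln(U+1)}B},$$
which tends to zero as $B\to\infty$.

**Summation.** The number of terms in (13) and their coefficients do not depend on $B$. Take expectations, multiply by $a_t$ and sum over the rounds in all levels. With (12),
$$\mathbb E\operatorname{Reg}(\mathbf u)\ge\frac G{4\sqrt2}\sum_hr_h\beta_h-o(1)=\frac{GD}8\|\beta\|-o(1)\ge\frac{GD}{8\sqrt{12}}\Phi(e)-o(1).$$
Since $8\sqrt{12}<28$, this is at least $GD\,\Phi(e)/28$ for large $B$.

If the learner is deterministic, some outcome of the signs and positions yields a fixed stream and comparator with at least this regret. If the tests do not depend on the reservoir, the stream and comparator are independent of the learner's randomness. Some fixed outcome then has at least this expected regret. ∎

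### E Proofs of Theorem 2 and Inequality (6)

**Upper bounds.** Let $n\to\infty$ in (4) and apply Proposition 1. For $0\le k<N$ this gives
$$V_N\le\frac{2GD\,\Phi(T^k)}{\sqrt{N-k}}. \tag{14}$$
The choice $k=\lfloor N/2\rfloor$ gives the upper bound in Theorem 2. Taking the infimum over $\eta$ in (5) gives the upper bound in (6).

To place both algorithms in the oracle model, we must compute the proximal points approximately. Each minimises a 1-strongly convex function and lies in a ball of known radius, on which that function has a known Lipschitz constant. The projected subgradient method therefore finds it to within distance $\delta$, using a number of calls that does not depend on the stream.

In Algorithm 1 the draws do not depend on the iterates. By nonexpansiveness, every iterate then changes by at most $mn\delta$. In Algorithm 2, define $\mathbf g_t$ from the exact proximal point for the current $\mathbf c_t$ and $\mathbf d$. The output and the next centre differ by at most $\delta$ from $\mathbf c_t-\eta A_t\mathbf g_t$ and $\mathbf c_t-\eta a_t\mathbf g_t$, respectively. Since $\|\mathbf g_t\|\le GZ_t$, all points stay in a ball that does not depend on the stream. Each relation in Section C thus holds up to $O(\delta)$, uniformly over streams and $\|\mathbf u\|\le D$. Letting $\delta\to0$ proves the stated bounds on the infima.

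**Deterministic lower bound.** Against $R$, use the test with the single group $[t-1]\setminus R$. Its value is at least $T^N_{t-1}\ge T^{N+1}_t$. By (2), Lemma 1 applies with $e=T^{N+1}$.

**Randomised lower bound.** Let $M>N$ and $t>M$. Sort $[t-1]$ by decreasing weight and deal it cyclically into groups $I_1,\dots,I_M$. The lightest group is $I_M$, which contains the examples of ranks $M,2M,\dots$. Each of these weighs at least as much as each of the next $M-1$. Hence
$$\lambda(I_M)\ge T^{M-1}_{t-1}/M\ge T^M_t/M. \tag{15}$$
Put $\Gamma^2=\sum_i\lambda(I_i)^{-2}$ and $\alpha_i=1/(\Gamma\lambda(I_i))$. Any reservoir misses at least $M-N$ groups, so this one test satisfies
$$\operatorname{val}(\theta,R)\ge(M-N)/\Gamma\qquad\text{for all }|R|\le N. \tag{16}$$
Take $M=2N$. By (15), $\Gamma\le M^{3/2}/T^M_t$, so the value is at least $e_t=T^{2N}_t/\sqrt{8N}$. This sequence vanishes for $t\le M$, and by (2) it satisfies the hypotheses of Lemma 1. Since $28\sqrt8<80$, the lower bound follows. ∎

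### F Proof of Corollary 1

**Geometric weights.** Here $H\ge2$, $Z_t=Hq^t(1-q^{-t})$, and $T^k_t=Z_{t-k}$ for $t>k$. Also $2\le q^H\le4$, because $q^H=(1-1/H)^{-H}$. We first show that for $0\le k\le N+H$,
$$\tfrac14q^{-k}\sqrt{mH}\le\Phi(T^k)\le q^{-k}\sqrt{2mH}. \tag{17}$$

Since $Z_{t+1}\ge qZ_t$, we have $T^k_t\le q^{-k}Z_t$ and $A_t\le Ha_t$. Thus $\omega_t\le2Ha_t^2$, which gives the upper bound.

For the lower bound, consider $k+H\le t\le m-H$. There are at least $m-N-3H-1\ge m/2$ such rounds. Using $a_r\ge q^{-r}/H$, each of them satisfies
$$T^k_t\ge\tfrac12Hq^{t-k},\qquad A_t\ge\frac1H\sum_{i=0}^{\lfloor H\rfloor}q^{-t-i}\ge\tfrac12q^{-t}.$$
So $\omega_t(T^k_t)^2\ge a_tA_t(T^k_t)^2\ge Hq^{-2k}/8$, and (17) follows.

The deterministic rate now follows from (6) and (17) with $k=N+1$.

For the randomised rate, let $L=\min(N,\lfloor H\rfloor)$. Then $q^L\le4$ and $H/L\asymp1+H/N$. The upper bound follows from (14) and (17) with $k=N-L$.

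For the lower bound, use the test of Section E with $M=N+L$, and note that $\min(M,H)\le2L$. The group $I_M$ contains example $t-M$, whose weight is at least $Z_{t-M}/H=T^M_t/H$. Together with (15), this gives $\lambda(I_M)\ge T^M_t/(2L)$.

Adding $M-i$ to the indices maps $I_M$ into $I_i$, so $\lambda(I_i)\ge q^{M-i}\lambda(I_M)$. Therefore
$$\Gamma^2\le\lambda(I_M)^{-2}\sum_{i=0}^{M-1}q^{-2i}\le\frac{\min(M,H)}{\lambda(I_M)^2}\le\frac{(2L)^3}{(T^M_t)^2}.$$
By (16), Lemma 1 applies with $e=T^{N+L}/\sqrt{8L}$. With (17) we obtain
$$V_N\ge\frac{GD\,\Phi(T^{N+L})}{80\sqrt L}\ge\frac{GD}{1280}\,q^{-N}\sqrt{\frac{mH}L}.$$

**Uniform weights.** Here $Z_t=t$ and $T^k_t=[t-k]_+$. Every term of the double sum in (3) is at most one, so $\Phi(T^k)\le m$. If $k\le2N$ and $m\ge8N$, each of the at least $m^2/4$ terms with $s,t\ge m/2$ is at least $1/16$. Hence $\Phi(T^k)\ge m/8$. Theorems 2 and 3 now give both rates. ∎
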